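# Random recourse costs accelerate approximations via conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract:**
A stochastic linear program with complete fixed recourse is discretized by replacing its data with their conditional means on $n$ Borel cells. We ask how many cells give accuracy $\varepsilon$, uniformly on a compact set of decisions. The joint density is assumed comparable to a product: the costs are uniform on a bounded convex open subset of a linear space, and the other data are Gaussian or uniform on a polytope. One random scalar factor in the costs is enough. Up to logarithms, suitable partitions then have error at most $n^{-1/2-1/s}$ for $s$ random parameters, and $n^{-1-1/d}$ for $d$ rows and a deterministic technology matrix. In the latter case we also vary the size $\sigma$ of the cost fluctuations, assuming polytopal support, nondegenerate costs and a large enough decision set. Order $(\varepsilon+\sigma^2)^{-d/2}$ cells are necessary, and $(\varepsilon+\sigma^2)^{-d/2}+\varepsilon^{-d/(d+1)}$ suffice up to logarithms. For an explicit recourse matrix both terms are necessary.

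## 1. Introduction

We study the two-stage problem

$$\varphi(\mu):=\min_{x\in X_0}\int g(z,x)\,d\mu,\qquad g(z,x):=c^Tx+\eta(a,b-Ax),\tag{1.1}$$

where $z=(a,b,c,A)$ has distribution $\mu$, the set $X_0\subset\mathbb R^m$ is compact, and $\eta(a,v):=\min\{a^Ty\mid Wy=v,\ y\ge0\}$. The matrix $W$ is fixed, has $d$ rows, and its columns positively span $\mathbb R^d$. All cost vectors $a$ that occur are dual feasible, i.e., $\{u\mid W^Tu\le a\}\neq\emptyset$.

A Borel partition $Z_1,\dots,Z_n$ of the data space defines the approximation via conditional expectations

$$\mu_n:=\sum_{l}\mu(Z_l)\,\delta_{m_l},\qquad m_l:=\frac1{\mu(Z_l)}\int_{Z_l}z\,d\mu\tag{1.2}$$

(see [2], [12]). Fix a compact set $X\subset\mathbb R^m$ and put

$$\operatorname{err}(\nu):=\sup_{x\in X}\Big|\int g(z,x)\,d(\mu-\nu)\Big|.$$

This is the largest value of $|\varphi(\mu)-\varphi(\nu)|$ over all compact $X_0\subseteq X$. Let $n_*(\varepsilon)$ be the least number of cells for which $\operatorname{err}(\mu_n)\le\varepsilon$ is possible.

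Römisch [17, Corollary 6] bounded the error of (1.2) by a power, less than one, of the Prokhorov distance $\rho(\mu,\mu_n)$; see also [18]. For a bounded density in dimension $s$, this distance is at least of order $n^{-1/s}$. For smooth integrands, the cancellation of first-order terms at the barycenters gives $n^{-2/s}$ [14]. Exponents that stay away from zero as $s$ grows are known for Monte Carlo and, under further conditions, quasi-Monte Carlo scenarios [10], [11]. These scenarios are not required to be conditional expectations of $\mu$.

With deterministic costs, Jensen's inequality gives the errors of all cells the same sign. In [17], however, the costs are averaged together with the other data, and then the cell errors can have either sign. We ask whether they can be made to cancel for all decisions at once.

They can. In Section 2 we construct a measure that lies below $\mu$ in the convex order and has the same expected recourse function. It leaves so much room that every discretization preserving certain local masses and means is of the form (1.2). In Section 3 we deduce, under the density conditions (A1) and (A2), the rates $n^{-1/2-1/s}$ and, for deterministic $A$, $n^{-1-1/d}$, up to logarithms (Theorem 4).

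We then let the costs fluctuate on a scale $\sigma\in[0,1]$. For deterministic $A$, polytopal support, nondegenerate costs and large enough $X$, Theorem 5 gives

$$C^{-1}(\varepsilon+\sigma^2)^{-d/2}\le n_*(\varepsilon)\le C\log^C(2/\varepsilon)\,\big[(\varepsilon+\sigma^2)^{-d/2}+\varepsilon^{-d/(d+1)}\big].$$

Thus the best rate is $n^{-2/d}$ until $n$ reaches the order $\sigma^{-d}$. There the error drops from $\sigma^2$ to $\sigma^{d+1}$ while $n$ grows only by a logarithmic factor. For some $W$, the term $\varepsilon^{-d/(d+1)}$ is needed even by arbitrary discrete measures (Corollary 6).

Earlier exactness results are of a different kind. For fixed costs, the partitions in [8], [15], [20] are exact at a given decision. In [7], costs independent of the constraints are averaged without error, but a continuous right-hand side is not discretized. The saddle structure of $\eta$ is used in [9] to obtain bounds. The description of cell barycenters by the convex order is classical; see [4] for a recent account. Our two quadrature arguments adapt ideas from [3] and from [1], [13]. The new points are their realization by conditional expectations and the threshold $\sigma^{-d}$.

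## 2. Conditional expectations for integrands that are linear in the costs

In this Section $z=(\alpha,\xi)\in\mathbb R^k\times\mathbb R^D$, with $k,D\ge1$ and $s:=k+D$. Let $O\subset\mathbb R^k$ be bounded, open and convex, and let $p\ge0$ be a bounded Borel function with $\int(1+|\xi|)p(\xi)\,d\xi<\infty$. We assume, for some $\theta\in(0,1]$:

**(A1)** $\mu$ has a density that vanishes for $\alpha\notin O$ and lies between $\theta p(\xi)$ and $\theta^{-1}p(\xi)$ for $\alpha\in O$.

Fix $\gamma\ge1$. A parallelepiped $Q\subset\mathbb R^D$ is *admissible* if $0<\sup_{3Q}p\le\gamma\inf_{3Q}p$, where dilations are about the center. The costs are

$$a=a(\alpha):=\bar a+\sigma\alpha,\qquad \bar a\in\mathbb R^k,\quad 0<\sigma\le1.$$

Constants in this Section depend only on $k,D,O,\theta,\gamma,\bar a$. We use three known facts.

**(F1)** Let $\mu$ be any nonatomic probability measure on $\mathbb R^s$ with finite first moment, and let $\nu$ be a probability measure with $n$ atoms. If $\int f\,d\nu\le\int f\,d\mu$ for all smooth convex Lipschitz $f$, then $\nu$ is of the form (1.2).

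Indeed, the inequality extends to all convex $f$ by approximation. Strassen's theorem [21] gives Borel functions $\psi_l\ge0$ with sum one such that $\psi_l\mu$ has the mass and barycenter of the $l$-th atom. By the Dvoretzky–Wald–Wolfowitz theorem [5], the $\psi_l$ can be replaced by the indicators of a partition without changing these integrals.

**(F2)** Given a finite measure on a Borel set $S$ and $n$ integrable functions, some nonnegative measure with at most $n$ atoms in $S$ gives them the same integrals [16].

**(F3)** Let $U\subset\mathbb R^s$ be bounded, open and convex, and let $U_0\subset U$ be compact. For every smooth convex $f$ on $\mathbb R^s$ there is an affine $\ell$ with
$$\sup_{U_0}|\nabla(f-\ell)|\le C(U,U_0)\int_U\Delta f.$$

To see this, apply Poincaré's inequality twice to find $\ell$ with $\int_U|f-\ell|\le C\int_U|\nabla^2f|\le C\int_U\Delta f$. The gradient of the convex function $f-\ell$ is bounded on $U_0$ by a constant times its $L^1(U)$-norm [6, Sect. 6.3].

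**Theorem 1:**
Assume (A1). Let $Q_1,\dots,Q_J$ be admissible, with union $\Xi$. There are a compact convex set $K\subset O$, a probability measure $\nu_0$ on $K\times\mathbb R^D$, and a Borel partition $E_1,\dots,E_N$ of $K\times\Xi$ with
$$N\le CJ^{s+1}\sigma^{-D}$$
and the following properties.

(i) The $\xi$-marginal of $\nu_0$ is at most twice that of $\mu$. For every Borel $Y:\mathbb R^D\to\mathbb R^k$ of at most linear growth,
$$\int a^TY(\xi)\,d\nu_0=\int a^TY(\xi)\,d\mu .$$

(ii) Let $\nu_\infty$ be the point mass with the mass and barycenter of $\nu_0|_{\{\xi\notin\Xi\}}$ (zero if this restriction vanishes). Let $\nu\ge0$ be a measure with $n$ atoms in $K\times\Xi$ such that
$$\int_{E_l}(1,z)\,d\nu=\int_{E_l}(1,z)\,d\nu_0\qquad(l=1,\dots,N).\tag{2.1}$$
Then $\nu+\nu_\infty$ is of the form (1.2) with at most $n+1$ cells.

**Proof:**
*Step 1: the set $K$.* The conditional density of $\alpha$ given $\xi$ is at least $\theta^2/|O|$ on $O$. So the conditional mean lies in the compact set
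$$K_0:=\theta^2\alpha_0+(1-\theta^2)\overline O\subset O,$$
where $\alpha_0$ is the centroid of $O$. Choose a compact convex $K$ and an open convex $O_1$ with $K_0\subset\operatorname{int}K$, $K\subset O_1$ and $\overline{O_1}\subset O$. Fix nonnegative functions $\chi\in C_c^\infty(O)$ and $\phi\in C_c^\infty((-3,3)^D)$ with $\chi=1$ on $O_1$ and $\phi=1$ on $[-2,2]^D$.

*Step 2: perturbations that the integrands do not detect.* Fix $j$ and use affine coordinates $u$ on $\mathbb R^D$ in which $Q_j=[-1,1]^D$. In the coordinates $(\alpha,u)$, the density of $\mu$ on $O\times[-3,3]^D$ lies between $q_j/C$ and $Cq_j$ for some $q_j>0$. Put
$$w_i(\alpha,u):=\big(\partial_i\phi(u)\,a(\alpha),\ \sigma\phi(u)e_i\big)\in\mathbb R^k\times\mathbb R^D,$$
and define, for smooth $f$,
$$\tau_j(f):=q_j\iint\chi(\alpha)\Big[\phi^2\Delta_\alpha f+\sum_{i=1}^D w_i^T(\nabla^2f)\,w_i\Big]\,d\alpha\,du .\tag{2.2}$$

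Two integrations by parts show that $\tau_j$ is a signed measure with a smooth density, bounded by $Cq_j$ and supported in $O\times(-3,3)^D$. Hence $|\tau_j|\le C_1\mu$. Clearly $\tau_j$ annihilates affine functions.

For $F=a(\alpha)^TY(u)$ with smooth $Y$, we have $\Delta_\alpha F=0$ and
$$w_i^T(\nabla^2F)w_i=\sigma^2a^T\big(2\phi\,\partial_i\phi\,\partial_iY+\phi^2\partial_i^2Y\big)=\sigma^2a^T\partial_i(\phi^2\partial_iY).$$
The integral over $u$ vanishes, so $\tau_j(F)=0$. This says that the $u$-marginal of the vector measure $a\,\tau_j$ is zero. Therefore $\tau_j(F)=0$ also for locally bounded Borel $Y$.

For convex $f$ the integrand in (2.2) is nonnegative, and $w_i=(0,\sigma e_i)$ on $[-2,2]^D$. Thus
$$\tau_j(f)\ge q_j\int_{O_1\times[-2,2]^D}(\Delta_\alpha f+\sigma^2\Delta_uf)\,d\alpha\,du .\tag{2.3}$$

*Step 3: the measure $\nu_0$.* Put
$$\mu':=\mu-\frac\kappa J\sum_j\tau_j,$$
where $0<\kappa\le1$ and $C_1\kappa\le1/2$. This is a probability measure with $|\mu'-\mu|\le C_1\kappa\mu$. Its conditional mean $m'(\xi)$ of $\alpha$ differs from that of $\mu$ by at most $2C_1\kappa\operatorname{diam}O$. Fix $\kappa$ so small that $m'(\xi)\in K$.

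Let $\nu_0$ be the law of $(m'(\xi),\xi)$ under $\mu'$. Then (i) follows from Step 2. By Jensen's inequality, every smooth convex Lipschitz $f$ satisfies
$$\int f\,d\nu_0\le\int f\,d\mu-\frac\kappa J\sum_j\tau_j(f).\tag{2.4}$$

*Step 4: the sets $E_l$.* Let $\sigma_1:=1/\lceil1/\sigma\rceil\in[\sigma/2,\sigma]$. In its coordinates $u$, divide each $Q_j$ into $\sigma_1^{-D}$ cubes $G$ of side $2\sigma_1$. Rescale $u$ so that $G$ becomes $[-1,1]^D$. In the rescaled coordinates, divide $K\times G$ into at most $C\lambda^{-s}$ Borel sets of diameter at most $\lambda$, where $\lambda\in(0,1]$ is chosen below.

List all these sets and remove from each the preceding ones. We obtain a partition $(E_l)$ with $N\le CJ\sigma^{-D}\lambda^{-s}$, in which each member is assigned to one pair $(j,G)$.

Let $f$ be smooth, convex and Lipschitz. Apply (F3) in the rescaled coordinates, with $U=O_1\times(-2,2)^D$ and $U_0=K\times[-1,1]^D$. After subtraction of an affine function, $f$ has Lipschitz constant at most
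$$\Lambda_G:=C\sigma_1^{-D}\int_{O_1\times2G}(\Delta_\alpha f+\sigma^2\Delta_uf)\,d\alpha\,du$$
on $K\times G$ in these coordinates. If $E_l$ is assigned to $(j,G)$, then (2.1) gives
$$\Big|\int_{E_l}f\,d(\nu-\nu_0)\Big|\le\lambda\Lambda_G\,\nu_0(E_l).$$

Now $\nu_0(K\times G)\le Cq_j\sigma_1^D$. For fixed $j$, the cubes $2G$ lie in $[-2,2]^D$ and have bounded overlap. Summing and using (2.3), we get
$$\Big|\int_{K\times\Xi}f\,d(\nu-\nu_0)\Big|\le C_2\lambda\sum_j\tau_j(f),\qquad C_2\ge1.$$

Choose $\lambda:=\kappa/(C_2J)$, which gives the bound on $N$. Jensen's inequality on $\{\xi\notin\Xi\}$ and (2.4) yield $\int f\,d(\nu+\nu_\infty)\le\int f\,d\mu$. Now (ii) follows from (F1). □

**Corollary 2:**
Given $n$ bounded Borel functions on $K\times\Xi$, there is a measure $\nu$ satisfying (2.1), with at most $n+(s+1)N$ atoms, that gives them the same integrals as $\nu_0|_{K\times\Xi}$.

**Proof:**
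Apply (F2) to these functions and to the components of $1_{E_l}(z)(1,z)$. □

**Remark 3:**
The vectors $w_i$ move the costs in the direction $a$ itself. This is why the affine hull of the costs must contain the origin. The coefficient $\sigma^2$ in (2.3) permits cubes of side proportional to $\sigma$, and Theorem 5 will show that the resulting factor $\sigma^{-D}$ cannot be replaced by a smaller power of $1/\sigma$.

## 3. Convergence rates for programs with complete fixed recourse

Every $\mu_n$ integrates $c^Tx$ exactly, so we take $c=0$. Let $V$ be a linear space of cost vectors of dimension $k\ge1$, identified isometrically with $\mathbb R^k$. We consider data
$$a=\bar a+\sigma\alpha\quad(\bar a,\alpha\in V),\qquad (b,A)=\text{an injective affine function of }\xi .$$
The law of $(\alpha,\xi)$ satisfies (A1); independence is not required. For $\sigma>0$, partitions and conditional means of the data correspond to those of $(\alpha,\xi)$.

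Write $L:=\log(2/\varepsilon)$ for $0<\varepsilon\le1/2$. Our second assumption is:

**(A2)** For every $\varepsilon$ there are at most $R:=\gamma L^\gamma$ admissible parallelepipeds in $(-R,R)^D$ whose union $\Xi$ satisfies $\int_{\xi\notin\Xi}(1+|\xi|)p\,d\xi\le\varepsilon$.

This holds, for suitable $\gamma$, in the following cases.

- *$p$ is a nondegenerate Gaussian density.* Cover a ball of radius $C\sqrt L$ by cubes of side $L^{-1/2}$.
- *$p$ is the indicator of a $D$-dimensional polytope.* Triangulate it, and discard the points with some barycentric coordinate below $\varepsilon/C$. Where $\lambda_0$ is the largest barycentric coordinate, use boxes $\prod_{i=1}^D[t^{j_i+1},t^{j_i}]$ in the other coordinates. If $1/2<t<1$ and $(2-t)D<t(D+1)$, the tripled boxes stay in the simplex. There are $O(L^D)$ boxes.

From now on, constants may depend on the model and on $X$, but not on $\varepsilon$ or $\sigma$.

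We recall the structure of $\eta$ (cf. [7]). The reduced costs of the bases $B$ of $W$ are linear functionals of $a\in V$. Those that are not identically zero cut $V$ into finitely many open *chambers*. Within a chamber, the set of dual feasible bases is constant. If it is nonempty, the corresponding cones $W_B\mathbb R^d_+$ cover $\mathbb R^d$, and on each of them the basic solution is optimal for all costs in the chamber.

Projecting this solution orthogonally onto $V$ gives a Lipschitz map $y:\mathbb R^d\to V$ with
$$\eta(a,v)=a^Ty(v)\qquad\text{for all $a$ in the chamber and all $v$.}\tag{3.1}$$
After subdivision, $y(v)=M_\Sigma v$ on finitely many simplicial cones $\Sigma$ that cover $\mathbb R^d$ and have disjoint interiors.

**Theorem 4:**
Assume (A1), (A2) and $\sigma=1$.

(a) We have $n_*(\varepsilon)\le CL^C\varepsilon^{-2s/(s+2)}$.

(b) If $A$ is deterministic and $\xi=b$, then $n_*(\varepsilon)\le CL^C\varepsilon^{-d/(d+1)}$.

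**Proof:**
The chambers cut $O$ into finitely many open convex sets and a null set. The conditional law on each piece satisfies (A1) with a smaller $\theta$, and the partitions of the pieces can be united. So we may assume that (3.1) holds for all costs that occur.

Apply Theorem 1 to the parallelepipeds of (A2), and put $\nu_0':=\nu_0|_{K\times\Xi}$. By (3.1) and (i), $\nu_0$ integrates every $g(\cdot,x)$ exactly. Since $|g|\le C(1+|\xi|)$, both $\nu_0-\nu_0'$ and $\nu_\infty$ contribute at most $C\varepsilon$. It therefore suffices to find $\nu$ with the asserted number of atoms that satisfies (2.1) and
$$\sup_{x\in X}\Big|\int g(z,x)\,d(\nu-\nu_0')\Big|\le\varepsilon,\tag{3.2}$$
and then to replace $\varepsilon$ by $\varepsilon/C$.

*(a)* Here $N\le CL^C$. On $K\times\Xi\times X$ the function $g$ has Lipschitz constant at most $CR$. Given $n$, refine $(E_l)$ into at most $(N+1)n$ sets $S$ of diameter at most $CRn^{-1/s}$ and $\nu_0$-mass at most $1/n$. This is possible because $\nu_0$ is nonatomic. Let $X'\subset X$ be a $1/n$-net with at most $Cn^m$ points.

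By (F2), replace $\nu_0|_S$ by a finitely supported measure on $S$ with the same integrals of $(1,z)$ and of $g(\cdot,x)$, $x\in X'$. The nonnegative measures on its support with this mass and mean form a polytope whose vertices have at most $s+1$ atoms. Hence the measure is the expectation of a random vertex $\nu_S$. Choose these vertices independently and put $\nu:=\sum_S\nu_S$. Then (2.1) always holds.

The variable $\int g(\cdot,x)\,d\nu_S$ ranges in an interval of length $CR^2n^{-1/s}\nu_0(S)$, and $\sum_S\nu_0(S)^2\le1/n$. By Hoeffding's inequality and a union bound, some realization has error at most
$$CR^2n^{-1/2-1/s}\sqrt{\log(2n)}$$
on $X'$. The Lipschitz bound extends this estimate to $X$. A choice $n\le CL^C\varepsilon^{-2s/(s+2)}$ gives (3.2).

*(b)* For later use we allow any $\sigma\in(0,1]$, with all costs in one fixed chamber, and prove
$$n_*(\varepsilon)\le CL^C\big(\sigma^{-d}+\varepsilon^{-d/(d+1)}\big).\tag{3.3}$$

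Let $n=2^r$. Divide $[-R,R)^d$ into cubes $H$ of side $h:=2R/\lceil n^{1/d}\rceil$. Given $b$, take $b'$ uniform on the cube containing $b$, take $t$ independent and uniform on $[0,1]$, and put $U:=b'+t(b-b')$. With $\mathbb E$ denoting expectation over $(b',t)$, define for Borel $S\subset\mathbb R^d$
$$\Psi_S(b):=\mathbb E\,1_S(U),\qquad\Phi_S(a,b):=\mathbb E\big[1_S(U)\,a(b-b')^T\big].$$
Both are additive in $S$ and vanish on null sets. Moreover,
$$|\Phi_S|\le Ch\Psi_S,\qquad\int\Psi_S\,d\nu_0'\le C|S|.\tag{3.4}$$
For the second estimate, note that the $b$-marginal of $\nu_0'$ has a bounded density. On each cube integrate first over $b$ if $t\ge1/2$, and first over $b'$ otherwise. Each substitution costs at most a factor $2^d$.

Integrating the derivative of $y(\cdot-v)$ from $b'$ to $b$ gives, for every $v\in\mathbb R^d$,
$$a^Ty(b-v)=a^T\mathbb E\,y(b'-v)+\sum_\Sigma\big\langle M_\Sigma,\Phi_{v+\Sigma}(a,b)\big\rangle .\tag{3.5}$$
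The first term on the right is a linear combination of the functions $a_i1_H(b)$.

For each $\Sigma$, enclose $[-R,R]^d$ in a parallelepiped $I_\Sigma$ of volume at most $CR^d$ with edges along the generators of $\Sigma$. Identify it affinely with $[0,1)^d$. Call a product of dyadic intervals *basic* if its relative volume is $2^{-r}$. There are at most $(r+1)^{d-1}n$ basic boxes.

Apply Corollary 2 to the functions $a_i1_H(b)$, $\Psi_T$ and the entries of $\Phi_T$, for all basic boxes $T$ of all $I_\Sigma$. The resulting $\nu$ has at most $Cn(r+1)^{d-1}+(s+1)N$ atoms. If $S$ lies in a basic box $T$, then (3.4) gives
$$\Big|\int\Phi_S\,d(\nu-\nu_0')\Big|\le Ch\int\Psi_T\,d(\nu+\nu_0')=2Ch\int\Psi_T\,d\nu_0'\le C'hR^d/n .\tag{3.6}$$

The set $(v+\Sigma)\cap I_\Sigma$ is empty or has the form $\prod_i[u_i,1)$. Round each $u_i$ up to a multiple of $2^{-r}$. The part removed splits into $d$ sets, each contained in a basic box. The remaining box is a disjoint union of at most $(r+1)^d$ dyadic boxes. Each of these is either a disjoint union of basic boxes, and then contributes no error, or lies in a basic box.

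By (3.5) and (3.6), the left side of (3.2) is at most $CR^{d+1}(r+1)^dn^{-1-1/d}$. A choice $n\le CL^C\varepsilon^{-d/(d+1)}$ makes this at most $\varepsilon$. Since $N\le CL^C\sigma^{-d}$, we obtain (3.3). □

We now keep the law of $(\alpha,b)$ fixed and vary $\sigma$.

**Theorem 5:**
Let $A$ be deterministic and $\xi=b$. Assume (A1), with $p$ the indicator of a $d$-dimensional polytope $P\subset\operatorname{int}(AX)$. Suppose that $0\in O$, that $\bar a+O$ lies in one chamber, and that $\{u\mid W^Tu\le a\}$ has interior points for all $a\in\bar a+\overline O$. Then, for all $\sigma\in[0,1]$ and $\varepsilon\in(0,1/2]$,
$$C^{-1}(\varepsilon+\sigma^2)^{-d/2}\le n_*(\varepsilon)\le CL^C\big[(\varepsilon+\sigma^2)^{-d/2}+\varepsilon^{-d/(d+1)}\big].\tag{3.7}$$

**Proof:**
For any partition, let $(\hat a,\hat b)$ be the conditional expectation of $(a,b)$, and put $\delta^2:=E|b-\hat b|^2$. For Lipschitz $\Gamma:\mathbb R^d\to V$,
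$$\int a^T\Gamma(b)\,d(\mu-\mu_n)=E\big[\hat a^T(\Gamma(b)-\Gamma(\hat b))\big]+E\big[(a-\hat a)^T(\Gamma(b)-\Gamma(\hat b))\big].\tag{3.8}$$
The last term has modulus at most $C\operatorname{Lip}(\Gamma)\,\sigma\delta$.

*Upper bound.* For $\varepsilon\le\sigma^2$ use (3.3). For $\varepsilon>\sigma^2$, partition $P$ by a grid of mesh $h$ and take $\Gamma=y(\cdot-Ax)$. Cubes on which $\Gamma$ is affine do not contribute to the first term on the right of (3.8). The other cubes meet one of a bounded number of hyperplanes and have total probability at most $Ch$. Thus $\operatorname{err}(\mu_n)\le C(h^2+\sigma h)$. Take $h=\sqrt\varepsilon/C'$ with $C'$ large.

*Lower bound.* Let $\psi$ be a smooth probability density supported in $AX$ and positive on a neighborhood of $P$. Put $\Gamma:=y*\psi$. The left side of (3.8) is an average of errors at decisions in $X$, so its modulus is at most $\operatorname{err}(\mu_n)$.

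We claim that $b\mapsto a^T\Gamma(b)$ is strongly convex on $P$, uniformly for $a\in\bar a+\overline O$ (cf. [19]). Choose a smooth, compactly supported $\zeta\ge0$ with $\zeta(0)>0$ and $\psi(b-w)\ge\zeta(w)$ for all $b\in P$ and all $w$. For a unit vector $e$, the distribution $\partial_e^2\eta(a,\cdot)$ is a nonnegative measure. Hence
$$\partial_e^2\,a^T\Gamma(b)\ge\int\eta(a,w)\,\partial_e^2\zeta(w)\,dw\qquad(b\in P).$$
The right side is continuous in $(a,e)$. If it vanished, $\eta(a,\cdot)$ would be affine in direction $e$ near $0$. But $\eta(a,e)+\eta(a,-e)$ is the width of $\{u\mid W^Tu\le a\}$ in that direction, which is positive. Compactness proves the claim.

Conditionally on each cell, the claim bounds the first term on the right of (3.8) from below. If $\operatorname{err}(\mu_n)\le\varepsilon$, we obtain $\delta^2\le C(\varepsilon+\sigma\delta)$, and so $\delta^2\le C(\varepsilon+\sigma^2)$. On the other hand, $b$ has a bounded density and $\hat b$ takes at most $n$ values. Thus $|b-\hat b|\ge C^{-1}n^{-1/d}$ with probability at least $1/2$. The lower bound follows. □

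In particular, for every $W$ satisfying these hypotheses, $n_*(\varepsilon)$ has order $\sigma^{-d}$, up to logarithms, throughout the range $\sigma^{d+1}\le\varepsilon\le\sigma^2$.

**Corollary 6:**
In Theorem 5 let $W=(I,-\mathbf 1)$, where $\mathbf 1=(1,\dots,1)^T$. Every discrete probability measure $\nu$ on the data space with $\operatorname{err}(\nu)\le\varepsilon$ has at least $C^{-1}\varepsilon^{-d/(d+1)}$ atoms. Hence the upper bound in (3.7) is sharp up to the logarithmic factor, for all $\varepsilon$ and $\sigma$.

**Proof:**
Write $a=(a',a_0)$ and $M(w):=\max\{0,w_1,\dots,w_d\}$. Then
$$\eta(a,b-v)=a'^T(b-v)+(\mathbf 1^Ta)\,M(v-b),$$
and the hypothesis on interior points gives $\mathbf 1^Ta\ge C^{-1}$ on $\bar a+\overline O$.

Take successive forward differences in $v$ with steps $he_1,\dots,he_d,h\mathbf 1$. They annihilate the linear term. Since $M(w)=\int_0^\infty(1-\prod_i1_{\{w_i\le t\}})\,dt$, they transform $M$ into $(-1)^{d+1}\omega_h$, where
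$$\omega_h(w):=\int_{-h}^0\prod_i1_{\{t-h<w_i\le t\}}\,dt .$$
This function is nonnegative, is supported in $[-2h,0]^d$, and has integral $h^{d+1}$.

If $\nu$ has $n$ atoms, some cube $v+[0,2h]^d\subset P$ with $h\ge C^{-1}n^{-1/d}$ contains none of their $b$-components. All points used by the differences lie in this cube, and hence in $AX$. Therefore
$$2^{d+1}\varepsilon\ge\int(\mathbf 1^Ta)\,\omega_h(v-b)\,d\mu\ge C^{-1}h^{d+1}.\qquad\square$$

**Remark 7:**
Theorem 4 also holds if $a=t\bar a$, where $t$ is any positive, integrable, nonconstant random variable independent of $\xi$, and $\xi$ has a density $p$ as in (A2). Indeed, conditioning on $\{t>Et\}$ and its complement shows that $t$ dominates a two-point law in the convex order. Hence it dominates a uniform law on a short interval centered at $Et$. Replacing $t$ by this uniform variable preserves the expected recourse function. By (F1), the approximations of the new model are conditional expectations of the original one.

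The partitions in Theorem 4 can also be chosen so that $\mu_n\to\mu$ weakly. Fix $t>0$ and first cut $O$ into convex pieces of diameter at most $t$. In Theorem 1, decrease $\kappa$ and $\lambda$ so that $C_1\kappa\le t$ and $\operatorname{diam}E_l\le t$. Following the passage from $\mu$ through $\mu'$ and $\nu_0$ to $\nu+\nu_\infty$ gives $\rho(\mu,\mu_n)\le C(t+\varepsilon)$. The number of cells is multiplied by at most $C(t)L^C$, with an exponent independent of $t$. Now let $t\to0$ so slowly that $C(t)\le L$.

**Remark 8:**
The shape of the cells matters. Suppose in Theorem 5 that $\alpha$ and $b$ are independent and that every cell is a product of a set of costs and a set of right-hand sides. Then the last term of (3.8) vanishes, and order $\varepsilon^{-d/2}$ cells are needed for every $\sigma$. The faster rates come from the covariance of costs and right-hand sides within the cells.

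Our partitions are obtained by an existence argument, and they need not be convex or nested. The constants and logarithmic powers depend on the dimensions. We do not claim that the exponent in Theorem 4(a) is optimal, and models in which some nonzero cost coefficients are deterministic while others are random are not covered.
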